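# A SHORT PROOF OF THE FORMULA FOR THE QUASI-EXTREMALITY INDEX

Claude

*Autonomous unpublished manuscript*

*A short proof is given of the Agrachev–Gamkrelidze formula for the quasi-extremality index, for smooth systems and for controls constrained to a manifold with angles. When the formula yields a finite nonpositive number, the auxiliary constraints in the definition of the index are compared in the $L_2$ sense. The formula is shown to fail in this range if they are compared only as germs on $L_\infty$.*

## INTRODUCTION

This paper gives a short proof of the main theorem of Agrachev and Gamkrelidze [2], announced in [1], and of its extension to constrained controls. Both are stated in terms of the Hessian, so we start with that notion.

Let $H$ be a smooth germ at the origin of a Banach space, with values in $\mathbb R^n$ and derivatives $H'$, $D^2H$ at the origin. Its *Hessian* $H''$ is $D^2H$ restricted to $\ker H'$ and taken modulo $\operatorname{im}H'$. It does not depend on coordinates. A *multiplier* is a covector $\psi\ne0$ with $\psi H'=0$. We write $\operatorname{ind}q$ for the supremum of the dimensions of subspaces on which a quadratic form $q$ is negative definite, and put
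$$\nu(H)=\dim\operatorname{coker}H'-\min\{\operatorname{ind}\psi H''\mid \psi\text{ is a multiplier}\},\qquad \min\varnothing=+\infty .$$
The theorem identifies the quasi-extremality index of a control with $\nu(F)$, where $F$ is the input-output map.

In [2] the lower bound for the index passes through the Legendre condition, the Hilbert–Schmidt theorem and three successive perturbations of the system. I know of no other proof of it. We keep from [2] the ideas of strengthening the Hessian and of removing its negative directions by changing the differential. Doing the first at order $\varepsilon$ and the second at order $\varepsilon^2$ gives one explicit perturbation and makes the Legendre condition and spectral theory unnecessary. One estimate then treats both signs of the index, together with the stability that the definition requires.

The upper bound rests on the openness of $H$ at the origin when $\nu(H)\le0$. In [2], and in the now standard account [4, Theorem 20.3] (see also [3]), this is proved through vector-valued quadratic maps, by induction on the corank. Arutyunov [5, 6] obtains the corresponding conditions for a minimum by a penalty method, and the penalized minimization below is borrowed from that method. Here the penalty is absorbed into the map. Openness then follows in a few lines from the semicontinuity of $\nu$, which the theorem needs in any case. The semicontinuity statement and the dimension count in Lemma 4 come from [2]. They are proved again here, and no result of [1–6] is assumed.

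One definition in [2] needs a correction. For finite $\nu(F)\le0$, the argument there uses the persistence of positivity of the Hessian under a small change of auxiliary constraints. Smallness of the derivatives on $L_\infty$ does not ensure this, and with that literal reading the formula is false throughout this range (Remark 1). We therefore add $L_2$-smallness, in the Convention below. The other cases do not need it.

## 1. Smooth Systems

Let $M$ and $U$ be manifolds of dimensions $n,r\ge1$. Consider the system
$$\dot x=f_t(x,u),\qquad x(0)=x_0,\quad x\in M,\quad u\in U,\quad t\in[0,T].\tag{1}$$
The fields are complete, measurable in $t$ and smooth in $(x,u)$, and each derivative is bounded on compact sets uniformly in $t$. Systems are topologized by the $C^\alpha$ seminorms on compact subsets of $M\times U$, either maximized or integrated over $t$. (For bounds that are only integrable in $t$, see Remark 2.) The input-output map is $F:u(\cdot)\mapsto x(T)$, defined on $L_\infty([0,T];U)$. Fix a control $\tilde u$.

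We first choose coordinates. Cover the essential range of $\tilde u$ by finitely many compact pieces of charts of $U$. For each $t$ select, measurably, a piece containing $\tilde u(t)$, and shift the origin of its chart to $\tilde u(t)$. Controls near $\tilde u$ become small elements $v$ of $X=L_\infty([0,T];\mathbb R^r)$. We write $\|v\|$ for the $L_2$ norm. Neighborhoods in $X$ always refer to $\|v\|_\infty$.

Next, transport the state to time $T$ by the flow of $f_t(\cdot,\tilde u(t))$, and apply a chart centered at $F(\tilde u)$. In the resulting variable $y$ the right-hand side vanishes for $v=0$. Near the origin, (1) thus becomes
$$\dot y=a_t(y,v)v,\qquad y(0)=0,\qquad F(v)=y(T),\tag{2}$$
where the matrix $a_t$ has bounded derivatives.

The following definitions are those of [2]. Germs are topologized by convergence of all derivatives at the base point, and "almost every" refers to an open dense set.

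**Definition 1.** A germ $H:(X,0)\to\mathbb R^n$ is *extremal* if there is a neighborhood of $0$ whose image does not contain $H(0)$ in its interior. The *extremality index* $\iota(H)$ is:

i) for extremal $H$, the least $d>0$ such that $\Phi\circ H$ is nonextremal for almost every germ $\Phi:(\mathbb R^n,H(0))\to\mathbb R^{n-d}$;

ii) for nonextremal $H$, the infimum of the numbers $-d\le0$ such that $H\times\Psi$ is nonextremal for almost every germ $\Psi:(X,0)\to\mathbb R^d$.

**Convention.** In ii) we add to the topology the neighborhoods of $\Psi_0$ given by
$$\limsup_{\|v\|_\infty\to0}\frac{|(\Psi-\Psi_0)(v)-(\Psi-\Psi_0)(0)|}{\|v\|}<\delta,\qquad\delta>0.$$

**Definition 2.** The *quasi-extremality index* of $\tilde u$ is $\limsup_{g\to f}\iota(G)$, where $G$ is the germ at $\tilde u$ of the input-output map of the system $g$.

Write $a_t(y,v)=A_t+a_t'(y,v)+O(|y|^2+|v|^2)$ with $a'_t$ linear, and set
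$$z_v(t)=\int_0^tA_\tau v(\tau)\,d\tau,\qquad Q(v)=\int_0^Ta'_t\bigl(z_v(t),v(t)\bigr)v(t)\,dt .$$

**LEMMA 1.** $F(v)=z_v(T)+Q(v)+O(\|v\|_\infty\|v\|^2)$.

**Proof.** By (2), $|y(t)|\le C\|v\|_1$. Hence $|y(t)-z_v(t)|\le C\int(|y|+|v|)|v|\le C\|v\|^2$. Insert both estimates and the expansion of $a_t$ into $F(v)=\int a_t(y,v)v\,dt$. ∎

Thus $F'v=z_v(T)$ and $D^2F=2Q$. The symmetric bilinear map associated with $Q$ satisfies
$$|Q(v,w)|\le C\Bigl(\|v\|_1\|w\|_1+\int|v||w|\,dt\Bigr).$$
It is therefore $L_2$-bounded, and for $w\in X$ the map $Q(w,\cdot)$ has a bounded density.

**THEOREM 1.** *Under the Convention, the quasi-extremality index of $\tilde u$ for system (1) equals $\nu(F)$. If $\nu(F)>0$ or $\nu(F)=-\infty$, this also holds without the Convention.*

The theorem is an immediate consequence of the next statement.

**Proposition 1.** *Let $\ell$ be an integer. Under the Convention, systems with $\iota(G)\ge\ell$ exist arbitrarily near $f$ if and only if $\nu(F)\ge\ell$. The Convention is needed only for sufficiency when $\nu(F)\le0$.*

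**Proof. I) Sufficiency.** We may assume $\ell=\nu(F)=k-m$, where $k=\dim\operatorname{coker}F'$ and $m=\operatorname{ind}\psi F''$ for a multiplier $\psi$. Choose linear coordinates, with basis $e_i$, in which $\operatorname{im}F'=\mathbb R^{n-k}\times0$ and $\psi y=y_n$.

Let $w_1,\dots,w_m$ be a basis of a subspace of $\ker F'$ on which $\psi Q$ is negative definite. Put
$$\lambda_i=\psi Q(w_i,\cdot),\qquad L=\ker F'\cap\ker\lambda_1\cap\dots\cap\ker\lambda_m .$$
Then $\psi Q\ge0$ on $L$, since a negative vector in $L$ could be adjoined to the $w_i$.

We feed as many $\lambda_i$ as possible into the unused coordinates other than $y_n$, and keep the rest as constraints. With $p=\min(m,k-1)$ and $s=n-k+p$, define
$$Bv=\sum_{i=1}^p\lambda_i(v)e_{n-k+i}=\int_0^TB_tv(t)\,dt,$$
$$\Psi_0=(\lambda_{p+1},\dots,\lambda_m),\qquad\Phi_0(y)=(y_1,\dots,y_s,y_n).$$
The matrix $B_t$ is bounded. The perturbed system is
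$$\dot y=a_t(y,v)v+\varepsilon|v|^2e_n+\varepsilon^2B_tv.\tag{3}$$
Multiply the added terms by a fixed cutoff function equal to $1$ near $(y,v)=0$. They then define a compactly supported perturbation of $f$ that tends to zero with $\varepsilon$.

Apply Lemma 1 to (3). Its input-output map $G$ has $G'=F'+\varepsilon^2B$, and its quadratic term satisfies
$$\psi Q_G(v)=\psi Q(v)+\varepsilon\|v\|^2+O(\varepsilon^2\|v\|^2).$$
Fix any sufficiently small $\varepsilon>0$. From now on constants may depend on it. We have
$$\operatorname{im}G'\subset\mathbb R^s\times0,\qquad \ker G'\cap\ker\Psi_0=L,\qquad \psi Q_G(v)\ge\tfrac\varepsilon2\|v\|^2\ \text{ on }L.$$
The form $Q_G$ is $L_2$-bounded, and $(G',\Psi_0)$ is injective on a finite-dimensional complement of $L$. Hence, with distances taken in $L_2$, every $v\in X$ satisfies
$$\psi Q_G(v)\ge\tfrac\varepsilon4\|v\|^2-C\operatorname{dist}(v,L)^2,\qquad\operatorname{dist}(v,L)\le C(|G'v|+|\Psi_0v|).\tag{4}$$

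We claim that $(\Phi\circ G)\times\Psi$ is extremal for all $\Phi$ near $\Phi_0$ and $\Psi$ near $\Psi_0$. After subtracting constants, we may assume that near the origin
$$|\Phi(y)-\Phi_0y|\le\delta|y|,\qquad|\Psi(v)-\Psi_0v|\le\delta\|v\|,$$
where $\delta\le1/2$ is at our disposal. Suppose that $v$ is small, $y=G(v)$, $\Phi(y)=(0,\dots,0,\sigma)$ and $\Psi(v)=0$. Then $|(y_1,\dots,y_s)|\le\delta|y|$. Since $y=G'v+O(\|v\|^2)$, the other coordinates of $y$ are $O(\|v\|^2)$. Therefore
$$|y|+|G'v|\le C\|v\|^2,\qquad|\Psi_0v|\le\delta\|v\|.\tag{5}$$
By (4), (5) and Lemma 1,
$$\sigma\ge y_n-\delta|y|\ge\bigl(\tfrac\varepsilon4-C\delta-C\|v\|_\infty\bigr)\|v\|^2,\tag{6}$$
with $C$ independent of $\delta$. For small $\delta$ and $\|v\|_\infty$ the ray $\sigma<0$ is thus omitted, which proves the claim.

Extremality persists when components are appended to a germ. If $\ell\ge1$, then $\Psi_0$ is absent and $\Phi_0$ drops $\ell-1$ coordinates. So $G$ is extremal, and every $d\le\ell-1$ fails the test of Definition 1 i) on a nonempty open set. If $\ell\le0$, then $\Phi_0$ is the identity and $\Psi_0$ has $1-\ell$ components. So every $d\ge1-\ell$ fails the test of Definition 1 ii). In both cases $\iota(G)\ge\ell$.

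**II) Necessity.** In the next three lemmas $H:(X,0)\to\mathbb R^n$ is any smooth germ, $n$ is arbitrary, and $k=\dim\operatorname{coker}H'$.

**LEMMA 2.** *Let $\ell$ be an integer with $\nu(H)\le\ell$. There is a finite-dimensional subspace $W\subset X$ such that $\nu(\hat H)\le\ell$ for every germ $\hat H$, on $X$ or on $W$, whose first two derivatives at $0$ along $W$ are close enough to those of $H$.*

**Proof.** We may assume $\ell\le k$. For each unit multiplier $\psi$ choose a subspace $W_\psi\subset\ker H'$ of dimension $k-\ell$ on which $\psi H''$ is negative definite. One choice serves all nearby $\psi$, so finitely many subspaces suffice. Let $W$ be the sum of these and of a complement $V$ of $\ker H'$.

If the assertion fails, there are germs $H_j$ whose first two derivatives along $W$ tend to those of $H$, with unit multipliers $\psi_j\to\psi$ such that
$$\operatorname{ind}\psi_jH_j''<n-\ell-\operatorname{rank}H_j'.$$
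Here $\psi H'$ vanishes on $V$, so $\psi$ is a multiplier of $H$. The space $V\oplus W_\psi$ has dimension $n-\ell$, so its intersection with $\ker H_j'$ has dimension greater than $\operatorname{ind}\psi_jH_j''$. This intersection therefore contains a unit vector $v_j$ with $\psi_jD^2H_j(v_j,v_j)\ge0$. A limit point $v$ of the $v_j$ lies in $(V\oplus W_\psi)\cap\ker H'=W_\psi$ and has $\psi H''(v,v)\ge0$, a contradiction. ∎

**LEMMA 3.** *If $\nu(H)\le0$, then $H$ is not extremal.*

**Proof.** Assume $H(0)=0$. Take $W$ from Lemma 2 with $\ell=0$, and give it a Euclidean norm. If $H$ is extremal, there are a closed ball $D\subset W$ about $0$ and points $y_j\to0$ outside $H(D)$. Let $x_j$ minimize
$$\varphi_j(x)=|H(x)-y_j|+|x|^4$$
on $D$. Then $|x_j|^4\le\varphi_j(0)=|y_j|$, so $x_j\to0$. Let $\psi_j$ be the unit vector along $H(x_j)-y_j$, also regarded as a covector, and put
$$H_j(v)=H(x_j+v)+|x_j+v|^4\psi_j,\qquad\Delta_j(v)=H_j(v)-H_j(0),\qquad v\in W.$$
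Near a positive multiple of $\psi_j$ we have $|z|=\psi_jz+O(|\pi_jz|^2)$, where $\pi_j$ is the orthogonal projection onto $\psi_j^\perp$. For each large $j$ and small $v$ this gives
$$0\le\varphi_j(x_j+v)-\varphi_j(x_j)=\psi_j\Delta_j(v)+O(|\Delta_j(v)|^2).$$
The remainder is $O(|v|^2)$ on $W$ and $O(|v|^4)$ on $\ker H_j'$. Hence $\psi_jH_j'=0$ and $\psi_jH_j''\ge0$, so $\nu(H_j)\ge1$. But the first two derivatives of $H_j$ tend to those of $H|W$, contrary to Lemma 2. ∎

**LEMMA 4.** *With or without the Convention, $\iota(H)\le\nu(H)$.*

**Proof.** Let $H$ be extremal. By Lemma 3, $d=\nu(H)$ satisfies $1\le d\le k$. For almost every $\Phi$ with values in $\mathbb R^{n-d}$, the map $\Phi'$ is surjective and is injective on $\operatorname{im}H'$. Then $(\Phi\circ H)'$ has kernel $\ker H'$ and corank $k-d$. The scalar Hessians of $\Phi\circ H$ are among those of $H$, so $\nu(\Phi\circ H)\le0$. Lemma 3 gives $\iota(H)\le d$.

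Let $H$ be nonextremal. Then $\iota(H)\le0$, and it remains to show that $\nu(H)\le-d<0$ implies $\iota(H)\le-d$. Choose a $d$-dimensional subspace $Z\subset\ker H'$. The germs $\Psi$ with values in $\mathbb R^d$ and $\Psi'|Z$ invertible form an open set. It is dense in either topology, as one sees by adding small multiples of the $L_2$-orthogonal projection onto $Z\cong\mathbb R^d$.

For such $\Psi$, the germ $H\times\Psi$ has corank $k$ and multipliers $(\psi,0)$. The kernel of its differential has codimension $d$ in $\ker H'$, so the indices drop by at most $d$. Thus $\nu(H\times\Psi)\le\nu(H)+d\le0$, and Lemma 3 applies. ∎

Now let $\nu(F)<\ell$. The derivatives of $G$ along a finite-dimensional subspace depend continuously on $g$, by the usual theorem on dependence of solutions on parameters. Lemmas 2 and 4 give $\iota(G)\le\nu(G)\le\ell-1$ for all $g$ near $f$. Proposition 1 and Theorem 1 are proved. ∎

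**Remark 1.** *Without the Convention, the quasi-extremality index is $-\infty$ whenever $\nu(F)\le0$.*

To see this, let $g$ be near $f$, so that $\nu(G)\le0$, and fix $d$. The set of $\Psi$ with $\nu(G\times\Psi)\le0$ is open by Lemma 2. By Lemma 3 it is enough to show that it is dense.

Let $Y\subset X^*$ consist of the $L_2$-bounded functionals. The densities $t^{-\alpha}$, $1/2<\alpha<1$, show that $X^*/Y$ is infinite-dimensional. Choose $\mu=(\mu_1,\dots,\mu_d)$ independent modulo $Y$. After adding a suitable, arbitrarily small multiple of $\mu$ to $\Psi$, we may assume that the components of $\Psi'$ are independent modulo $Y$.

Then $\psi G'+\eta\Psi'\in Y$ forces $\eta=0$. So the multipliers of $G\times\Psi$ are those of $G$. Moreover, an element of $Y$ vanishing on $\ker G'\cap\ker\Psi'$ is such a combination, and hence vanishes on $\ker G'$. The first kernel is therefore $L_2$-dense in the second. Since $G''$ is $L_2$-bounded, the indices are unchanged, and $\nu(G\times\Psi)=\nu(G)\le0$.

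For example, take $\dot x_1=u$, $\dot x_2=u^2-x_1^2$, $x_0=0$, $\tilde u=0$ and $\pi<T<2\pi$. Here $k=m=1$, so $\nu(F)=0$, whereas the uncorrected definition gives $-\infty$.

**Remark 2.** Theorem 1 also holds when extremality is defined by the finite-dimensional-open topology of [2]. Indeed, Lemma 3 uses only a finite-dimensional subspace, and Part I gives extremality on a norm neighborhood.

It also holds for fields whose bounds are only integrable in $t$, with the integral seminorms. Part II is unchanged. In Part I, let $\rho(t)\ge1$ be an integrable bound for $a_t$ and its first two derivatives, and take $\int_0^t\rho$ as the new time. This only increases $\|v\|$, so the inequality assumed for $\Psi$ still follows from the Convention. Both observations apply to the next section as well.

## 2. Systems with Constrained Controls

**1°.** Let $R\subset U$ be a *manifold with angles*, that is, a closed set that is a convex polyhedral cone in a suitable chart about each of its points. Controls, including $\tilde u$, now take values in $R$.

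Use such charts in the construction of Section 1. The admissible controls near $\tilde u$ become the small elements of the convex set
$$\mathcal C=\{v\in X\mid v(t)\in P_t\text{ a.e.}\},$$
where $P_t\ni0$ is a translate of one of finitely many polyhedral cones. The tangent cone to $R$ at $\tilde u(t)$ is $K_t=\mathbb R_+P_t$. The tangent space to the open face through $\tilde u(t)$ is $E_t=K_t\cap(-K_t)$. Only finitely many different $K_t$ occur. Let $K$ and $E$ consist of the $v\in X$ with values in $K_t$ and $E_t$, respectively. The Hessian of $F|E$ is the *null-Hessian* of [2].

Following [2], extremality now refers to restrictions to $\mathcal C$. In Definition 1 ii), $H\times\Psi$ is replaced by the restriction of $H$ to the submanifold $\Psi=\Psi(0)$. Only transversal submanifolds are admitted, meaning those with $\Psi'K=\mathbb R^d$. This is an open condition. We compare submanifolds through their defining germs $\Psi$.

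For a convex cone $S\subset X$ put $S_0=S\cap(-S)$. Call $\psi\ne0$ an *$S$-multiplier* of $H$ if $\psi H'\ge0$ on $S$, and set
$$\nu_S(H)=\operatorname{codim}H'S_0-\min\{\operatorname{ind}\psi(H|S_0)''\mid\psi\text{ is an }S\text{-multiplier}\}.$$

**THEOREM 2.** *Under the Convention, the quasi-extremality index of $\tilde u$ for system (1) with $u\in R$ equals $\nu_K(F)$. If $\nu_K(F)>0$ or $\nu_K(F)=-\infty$, this also holds without the Convention.*

We prove the two parts of Proposition 1 with $\nu_K$ in place of $\nu$.

**2°. Sufficiency.** Let $\ell=\nu_K(F)$ be attained at the $K$-multiplier $\psi$. Make the construction of Part I for $F|E$, so that $F'E=\mathbb R^{n-k}\times0$, $w_i\in E$ and $L\subset E$. The $\lambda_i$ are still defined on all of $X$.

Let $v^\perp(t)$ be the component of $v(t)$ orthogonal to $E_t$, and put $\beta=\|v^\perp\|_1$. A large multiple $b_t$ of the sum of the linear forms defining $K_t$ vanishes on $E_t$ and satisfies $b_tv\ge|v^\perp|$ on $K_t$. Add the term $\varepsilon^2(b_tv)e_n$ to (3). Then $G'E\subset\mathbb R^s\times0$, and $\psi G'v\ge\varepsilon^2\beta$ for $v\in\mathcal C$.

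The first inequality in (4) is unchanged. The second, applied to $v-v^\perp\in E$, gives
$$\operatorname{dist}(v,L)\le C(\|v^\perp\|+|G'v|+|\Psi_0v|).$$
The last $n-s$ coordinates of $G(v)$ are now $O(\beta+\|v\|^2)$. So the first bound in (5) becomes $|y|+|G'v|\le C(\beta+\|v\|^2)$. Since $\beta^2/T\le\|v^\perp\|^2\le\|v\|_\infty\beta$, inequality (6) becomes
$$\sigma\ge\bigl(\varepsilon^2-C\delta-C\|v\|_\infty\bigr)\beta+\bigl(\tfrac\varepsilon4-C\delta-C\|v\|_\infty\bigr)\|v\|^2\ge0 .$$
Thus $\Phi\circ G$ is extremal on $\mathcal C\cap\{\Psi=\Psi(0)\}$ for all $\Phi,\Psi$ near $\Phi_0,\Psi_0$.

If $\ell\le0$, then $m\ge1$, so $E$ is nonzero and hence infinite-dimensional. Transversal germs $\Psi$ are then dense, by the argument of Lemma 4 with $Z\subset E$. As in Part I, we conclude that $\iota(G)\ge\ell$.

**3°. Necessity.** The control $\tilde u(t)$ may come arbitrarily close to the boundary of its face, so we work with the cone $S=\mathbb R_+\mathcal C\subset K$.

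Cutting $v\in K$ off to the sets $\{t\mid v(t)/j\in P_t\}$ shows that $S$ is $L_2$-dense in $K$. Using $\pm v$ shows that $S_0$ is dense in $E$. Hence $F$ has the same multipliers for $S$ and $K$, and $F'S_0=F'E$. Correcting approximations by a right inverse of $F'|S_0$ shows that $S_0\cap\ker F'$ is dense in $E\cap\ker F'$. Since $Q$ is $L_2$-bounded, $\nu_S(F)=\nu_K(F)$. It now suffices to establish Lemmas 2–4 for $\nu_S$.

*Lemma 2.* Take $k=\operatorname{codim}H'S_0$ and $S_0=V\oplus(S_0\cap\ker H')$. For a unit $S$-multiplier $\psi$ choose $W_\psi\subset S_0\cap\ker H'$ as before. For any other unit covector choose $v_\psi\in S$ with $\psi H'v_\psi<0$. Each choice serves a neighborhood of $\psi$, so finitely many serve the whole sphere. Together with $V$ they generate a polyhedral cone $W\subset S$.

Let the first two derivatives of $H_j$ tend to those of $H$ along the span of $W$. A limit $\psi$ of unit $W$-multipliers or $S$-multipliers of $H_j$ has $\psi H'\ge0$ on $W$. It is therefore served by one of the chosen subspaces. The same dimension count gives $\nu_W(H_j)\le\ell$ and $\nu_S(H_j)\le\ell$ for large $j$.

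*Lemma 3.* Let $D$ be the intersection of $W$ with a small closed ball. Since $W$ is finitely generated and $\mathcal C$ is convex, $D$ is compact and lies in $\mathcal C$. The inequality $\varphi_j(x_j+v)\ge\varphi_j(x_j)$ holds for small $v\in W$. It gives $\psi_jH_j'\ge0$ on $W$ and $\psi_j(H_j|W_0)''\ge0$. So $\nu_W(H_j)\ge1$, the same contradiction as before.

*Lemma 4.* For extremal $H$, replace $\operatorname{im}H'$ by $H'S_0$ and $\ker H'$ by $S_0\cap\ker H'$. For $\nu_S(H)\le-d<0$, it is enough to prove $\nu_S(H\times\Psi)\le0$ for almost every $\Psi$, because nonextremality of $H\times\Psi$ implies that of $H$ on $\{\Psi=\Psi(0)\}$. The cone $S$ is stable under multiplication by indicator functions, so $S_0$ is either infinite-dimensional or zero. In the first case the earlier argument applies with $Z\subset S_0\cap\ker H'$.

If $S_0=0$, the hypothesis says that $H$ has no $S$-multipliers, and we need the same for $H\times\Psi$. This condition on $\Psi$ is open by Lemma 2. To prove density, take $z\in S$ with $\|z\|=1$. Split $[0,T]$ into $N$ intervals carrying equal parts of $\int|z|^2$. The normalized pieces $z_1,\dots,z_N$ of $z$ lie in $S$ and are orthonormal.

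For any choice of signs, $\|\sum\pm z_i\|_\infty=\sqrt N\|z\|_\infty$. Hence $\sum|(H',\Psi')z_i|\le C\sqrt N$. After renumbering, $(H',\Psi')z_i=O(N^{-1/2})$ for $i\le2d$. Put
$$\Psi_N=\Psi+\delta\sum_{i=1}^d\langle z_i-z_{d+i},\cdot\rangle_{L_2}\,e_i .$$
This germ is within $O(\delta)$ of $\Psi$ in either topology, uniformly in $N$.

Suppose $H\times\Psi_N$ had a unit $S$-multiplier $(\psi_N,\eta_N)$ for every large $N$. Testing it on $z_1,\dots,z_{2d}$ would give $\delta|\eta_N|=O(N^{-1/2})$. A limit point of the $\psi_N$ would then be an $S$-multiplier of $H$, which is impossible. This proves density and completes the proof of Theorem 2. ∎

## LITERATURE CITED

1. A. A. Agrachev and R. V. Gamkrelidze, "The index of extremality and quasi-extremal controls," Dokl. Akad. Nauk SSSR, **284**, No. 4 (1985).
2. A. A. Agrachev and R. V. Gamkrelidze, "Quasi-extremality for control systems," J. Soviet Math., **55**, No. 4, 1849–1864 (1991).
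3. A. A. Agrachev and A. V. Sarychev, "Abnormal sub-Riemannian geodesics: Morse index and rigidity," Ann. Inst. H. Poincaré Anal. Non Linéaire, **13**, No. 6, 635–690 (1996).
4. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin (2004).
5. A. V. Arutyunov, "Second-order conditions in extremal problems. The abnormal points," Trans. Amer. Math. Soc., **350**, No. 11 (1998).
6. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht (2000).
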